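# A short proof of the finite termination and local polynomiality of a method for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Evtushenko, Szkatuła and Tretyakov proposed a gradient and projection method for an arbitrary real system of $m$ linear inequalities in $n$ unknowns. Their theorem says that, in exact arithmetic, the method finds a least-squares solution in finitely many steps, and in $O(m^3n^3)$ operations if it starts close enough to one. We prove this from one elementary estimate: each projection step multiplies a certain residual by at most a constant. The existence of a least-squares solution and the geometric convergence of the gradient iterates come out as consequences. The size of the neighbourhood and the number of gradient steps depend on the data, so no strongly polynomial bound is claimed.

**Keywords:** system of linear inequalities, pseudo-solution, locally polynomial algorithm, finite termination, error bound

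## 1. Introduction

We study the system

$$Ax-b\le 0, \tag{1}$$

where $A$ is a real $m\times n$ matrix and $b\in R^m$. Its solution set $X$ may be empty or unbounded, and $A$ may have any rank. The *pseudo-solutions* of (1) form the set $X^*$ of minimizers of

$$\varphi(x)=\tfrac12\|(Ax-b)_+\|^2,\qquad c_+=\max\{c,0\}\ \text{componentwise}.$$

Evtushenko, Szkatuła and Tretyakov (2021), cited below as EST, combine gradient descent on $\varphi$ (their Algorithm 2) with a projection procedure (their Algorithm 1). Their main result, contained in their Theorems 4 and 6 and Corollary 1, is as follows.

* From any point sufficiently close to a pseudo-solution, Algorithm 1 finds a pseudo-solution in $O(m^3n^3)$ operations.
* From any starting point, Algorithm 2 finds a pseudo-solution in finitely many steps, and thereby decides whether (1) is solvable.

We give a shorter proof of this result for the same algorithms. Operations are exact arithmetic operations and comparisons of real numbers.

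The original proof is organized around a fixed point $x^*\in X^*$. It needs three facts: that $X^*$ is non-empty, that the gradient iterates converge to one of its points, and that the projections identify only constraints active at that point. The first is quoted as known, and the second is proved by monotonicity and compactness. The geometric rate then takes a further argument about strong convexity along rays.

Our proof uses none of these facts. We show that Algorithm 1 succeeds whenever the *gradient* is small, without referring to any solution. A telescoping sum shows that the gradient becomes small, and this finishes the proof. Beyond Lemma 1, a routine estimate for $\varphi$, only linear equations are involved. The argument also gives a single radius valid along all of $X^*$, and a direct operation count gives $O(m(m+n)n^2)$.

Earlier and related versions of the method appear in Tretyakov (2010), Tretyakov and Tyrtyshnikov (2013), Evtushenko and Tretyakov (2020), and Prusińska, Szkatuła and Tretyakov (2021). Han (1980) gave a different finite method. Elementary proofs that $X^*\ne\varnothing$ are collected in Contesse, Hiriart-Urruty and Penot (2017), and Dax (1997) uses an active set method to prove Farkas' lemma.

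The error bound that we obtain along the way is of a known type; see Hoffman (1952), Robinson (1981), and Luo and Tseng (1992). Our Lemma 2 is the affine case of Robinson's argument with finitely many pieces. Rounding an approximate solution by a projection is also a familiar device (Ye, 1992), and Abdalla, Vershynin and Zou (2026) track residuals through successive projections under a restricted isometry assumption. The contribution here is the estimate (6) for Algorithm 1, and the observation that it suffices for the whole theorem. No result from these papers is assumed.

Section 2 contains the notation and two lemmas, and Section 3 the one property of gradient descent that we need. The main result is proved in Section 4. Section 5 derives the convergence rate and compares the two proofs.

## 2. Definitions and two lemmas

Vector norms are Euclidean and matrix norms are spectral. Fix $L>0$ with $L\ge\|A\|^2$; EST take $L=2\|A^TA\|$. Let $a_i^T$ be the rows of $A$, and put $f_i(x)=\langle a_i,x\rangle-b_i$ for $i\in D=\{1,\dots,m\}$. The gradient of $\varphi$ is

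$$\varphi'(x)=A^T(Ax-b)_+=\sum_{i:\,f_i(x)>0}f_i(x)\,a_i .$$

**Lemma 1** *For all $x,h\in R^n$,*

$$0\le\varphi(x+h)-\varphi(x)-\langle\varphi'(x),h\rangle\le\tfrac L2\|h\|^2. \tag{2}$$

Proof. For real $s$ and $t$ we have

$$s_+^2+2s_+t\le(s+t)_+^2\le(s_++t)^2 .$$

The first inequality is the tangent inequality for the convex function $s_+^2$. The second holds because $s+t\le|s_++t|$. Put $s=f_i(x)$ and $t=\langle a_i,h\rangle$, sum over $i$, and use $\|Ah\|^2\le L\|h\|^2$. ■

In particular, $x\in X^*$ if and only if $\varphi'(x)=0$.

For a partition $J=(J_0,J_+,J_-)$ of $D$, with empty parts allowed, let $M_J$ be the solution set of the linear equations

$$\sum_{i\in J_+}f_i(x)\,a_i=0,\qquad f_i(x)=0\quad(i\in J_0). \tag{3}$$

These are the sets onto which EST project; see their formula (13). We measure the failure of (3) by the *residual*

$$\rho_J(x)=\Big\|\sum_{i\in J_+}f_i(x)\,a_i\Big\|+\sum_{i\in J_0}|f_i(x)| .$$

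Let $J(x)=(J_0(x),J_+(x),J_-(x))$ be the partition according to whether $f_i(x)$ is zero, positive or negative. Then

$$\rho_{J(x)}(x)=\|\varphi'(x)\|. \tag{4}$$

**Lemma 2** *There is a constant $\kappa=\kappa(A,b)>0$ such that, for every partition $J$ and every $x\in R^n$, the inequality $\kappa\rho_J(x)<1$ implies*

$$M_J\ne\varnothing\quad\text{and}\quad \operatorname{dist}(x,M_J)\le\kappa\rho_J(x).$$

Proof. There are finitely many partitions, and the assertion survives an increase of $\kappa$. So we may fix $J$. Write (3) as $Bx=c$, so that $\|Bx-c\|\le\rho_J(x)$.

If $M_J=\varnothing$, then $c$ lies at a distance $d>0$ from the range of $B$. Thus $\rho_J\ge d$ everywhere, and for $\kappa=1/d$ the hypothesis never holds.

If $M_J\neq\varnothing$, then $x-B^+(Bx-c)\in M_J$, where $B^+$ is the pseudo-inverse of $B$. Any positive $\kappa\ge\|B^+\|$ will do. ■

## 3. The gradient method

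Starting from an arbitrary $x_0\in R^n$, let

$$x_{k+1}=x_k-g_k/L,\qquad g_k=\varphi'(x_k),\qquad k=0,1,\dots$$

The upper bound in (2), with $h=-g_k/L$, gives the first inequality below. The second follows by summation, since $\varphi\ge0$:

$$\|g_k\|^2\le2L\big(\varphi(x_k)-\varphi(x_{k+1})\big),\qquad \sum_{k=0}^\infty\|g_k\|^2\le2L\varphi(x_0). \tag{5}$$

## 4. Finding a pseudo-solution of (1)

In our notation, the projection procedure of EST reads as follows.

**Algorithm 1**

**Initialization Step:** Given $\bar x\in R^n$, put $J:=J(\bar x)$.

**Main Recursive Step:** If $M_J=\varnothing$, stop and report failure. Otherwise, let $z$ be the orthogonal projection of $\bar x$ onto $M_J$, and put

$$I=\{i\in J_+\mid f_i(z)\le0\}\cup\{i\in J_-\mid f_i(z)\ge0\}.$$

**Checking Step:** If $I=\varnothing$, return $z$. Otherwise, move the indices of $I$ into $J_0$ and repeat the Main Recursive Step.

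EST begin by returning $\bar x$ if it solves (1). This is covered above, since then $z=\bar x$ and $I=\varnothing$. They do not treat the case $M_J=\varnothing$ separately. The convention adopted for it is immaterial, as we show that it does not occur when the gradient is small.

With $\kappa$ from Lemma 2, define

$$S=\sum_{i\in D}(1+\|a_i\|)\,\|a_i\|,\qquad C=\kappa(1+\kappa S)^m .$$

These constants depend only on $A$ and $b$, and the algorithms do not use them.

**Theorem 1** *On every input, Algorithm 1 stops after $O(m(m+n)n^2)$ operations, and any point it returns lies in $X^*$. If $C\|\varphi'(\bar x)\|<1$, then it does return a point $z$, and*

$$\|z-\bar x\|\le C\|\varphi'(\bar x)\| .$$

*In particular, it returns a pseudo-solution whenever $\|\bar x-x^*\|<\varepsilon=1/(CL)$ for some $x^*\in X^*$.*

Proof. Number the passes through the Main Recursive Step by $t=0,1,\dots$. Each repetition enlarges $J_0$, so $t\le m$. If $z$ is returned, then $z\in M_J$ and $I=\varnothing$, which together say that $J=J(z)$. By (4), $\|\varphi'(z)\|=\rho_J(z)=0$, so $z\in X^*$.

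Now let $C\|\varphi'(\bar x)\|<1$. We show by induction that at pass $t$

$$\rho_J(\bar x)\le(1+\kappa S)^t\,\|\varphi'(\bar x)\|. \tag{6}$$

For $t=0$ this is (4). If (6) holds at pass $t$, then $\kappa\rho_J(\bar x)\le C\|\varphi'(\bar x)\|<1$. By Lemma 2 this pass does not fail, and

$$\|z-\bar x\|\le\kappa\rho_J(\bar x)\le C\|\varphi'(\bar x)\|. \tag{7}$$

The sets $J_+$ and $J_-$ only shrink, so $f_i(\bar x)>0$ on $J_+$ and $f_i(\bar x)<0$ on $J_-$. Hence, for $i\in I$, the function $f_i$ vanishes somewhere on the segment $[\bar x,z]$, and

$$|f_i(\bar x)|\le\|a_i\|\,\|z-\bar x\| .$$

Moving $i$ into $J_0$ raises the residual at $\bar x$ by at most $(1+\|a_i\|)|f_i(\bar x)|$. The next partition $J'$ therefore satisfies

$$\rho_{J'}(\bar x)\le\rho_J(\bar x)+S\|z-\bar x\|\le(1+\kappa S)\,\rho_J(\bar x).$$

This completes the induction. No pass fails, so a point $z$ is returned, and it satisfies (7).

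For the last assertion, note that $\varphi'(x^*)=0$ and that $c\mapsto c_+$ is non-expansive. Hence $\|\varphi'(\bar x)\|\le L\|\bar x-x^*\|<1/C$.

It remains to count operations. The system (3) has at most $m+n$ equations and is formed in $O(mn^2)$ operations. In $O((m+n)n^2)$ operations, Gaussian elimination either detects its inconsistency or reduces it to a system $\bar Bx=\bar c$ with at most $n$ independent rows. Computing

$$z=\bar x-\bar B^T(\bar B\bar B^T)^{-1}(\bar B\bar x-\bar c)$$

(with $z=\bar x$ if no rows remain) and the set $I$ takes $O(n^3+mn)$ more. There are at most $m+1$ passes. ■

Since $m+n\le2mn$, this count is within the bound $O(m^3n^3)$, so Theorem 1 contains Theorem 4 of EST. We turn to the global method.

**Algorithm 2**

**Initialization Step:** Choose any $x_0\in R^n$ and put $k:=0$.

**Checking Step:** Run Algorithm 1 with $\bar x=x_k$. If it returns a point $z^*$, stop.

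**Main Recursive Step:** Put $x_{k+1}=x_k-\varphi'(x_k)/L$ and $k:=k+1$, and go to the Checking Step.

**Theorem 2** *For all $A$, $b$ and $x_0$, Algorithm 2 stops at an index $\bar k\le2LC^2\varphi(x_0)$ with a point $z^*\in X^*$. In particular, $X^*\ne\varnothing$.*

Proof. By Theorem 1, Algorithm 1 can fail at $x_k$ only if $\|g_k\|\ge1/C$. By (5), there are at most $2LC^2\varphi(x_0)$ such indices $k$. ■

**Corollary 1** *System (1) is solvable if and only if $z^*$ solves it.*

Proof. If $X\ne\varnothing$, then $\varphi(z^*)=\min\varphi=0$, so $z^*\in X$. The converse is trivial. ■

This proves Theorem 6 and Corollary 1 of EST, and completes the proof of the main result.

## 5. Convergence rate and concluding remarks

Convergence of the gradient iterates was not needed above. It now follows from Theorem 1, together with its rate, by the classical argument of Polyak (1963). The next statement contains the conclusions of Theorems 5 and 8 of EST; their auxiliary Theorem 7 is not needed.

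**Theorem 3** *Let $\{x_k\}$ be the infinite sequence of Section 3, and let $\varphi^*=\min\varphi$. There are $x^*\in X^*$, $\tau\in(0,1)$ and $c_1,c_2>0$, depending on $A$, $b$, $L$ and $x_0$, such that for all $k$*

$$\varphi(x_k)-\varphi^*\le c_1\tau^k,\qquad\|x_k-x^*\|\le c_2\tau^{k/2}.$$

*Moreover, $\|x_{k+1}-y\|\le\|x_k-y\|$ for every $y\in X^*$.*

Proof. Put $\mu_k=\varphi(x_k)-\varphi^*$. By (5) and the lower bound in (2), every $y\in X^*$ satisfies

$$\frac{\|g_k\|^2}{2L}\le\mu_k-\mu_{k+1}\le\mu_k\le\langle g_k,x_k-y\rangle. \tag{8}$$

If $C\|g_k\|<1$, take for $y$ the point that Algorithm 1 returns from $x_k$. Then Theorem 1 and (8) give $\mu_k\le C\|g_k\|^2$. Otherwise, $\mu_k\le\mu_0\le\mu_0C^2\|g_k\|^2$. In both cases $\mu_k\le\Gamma\|g_k\|^2$, where $\Gamma=\max\{C,\mu_0C^2,1/L\}$.

With $\tau=1-1/(2L\Gamma)\in[\frac12,1)$, the inequalities (8) now yield $\mu_{k+1}\le\tau\mu_k$. Hence

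$$\mu_k\le\mu_0\tau^k,\qquad\|x_{k+1}-x_k\|=\|g_k\|/L\le\sqrt{2\mu_0/L}\;\tau^{k/2}.$$

Summing the geometric series shows that $x_k$ converges to a point $x^*$ at the stated rate, and $\varphi(x^*)=\varphi^*$ by continuity. Finally, as in EST, (8) gives

$$\|x_{k+1}-y\|^2-\|x_k-y\|^2=\frac{\|g_k\|^2}{L^2}-\frac2L\langle g_k,x_k-y\rangle\le0.\qquad■$$

**Remark 1** If a point $x^*\in X^*$ is given and only the local statement is wanted, the approach of EST can also be made short. Let $U$ be an open ball centred at $x^*$ on which no $f_i$ with $f_i(x^*)\ne0$ vanishes, and let $\bar x\in U$. The inclusion $J_0\subseteq J_0(x^*)$ holds initially. While it holds, we have

$$J_+(x^*)\subseteq J_+\subseteq J_+(x^*)\cup J_0(x^*),$$

so $x^*\in M_J$ and $\|z-x^*\|\le\|\bar x-x^*\|$. Then $[\bar x,z]\subset U$, whence $I\subseteq J_0(x^*)$. Thus the inclusion persists, and Algorithm 1 never fails.

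This ball may be much larger than the one in Theorem 1, but it depends on $x^*$. To reach Theorems 2 and 3 by this route, one must still prove that $X^*\neq\varnothing$, that the iterates converge, and that they do so geometrically. The estimate (6) replaces all of these separate arguments.

**Remark 2** The constant $C$ is crude, and it is not bounded in terms of $m$ and $n$ alone. As in EST, the polynomial bound concerns only the projection phase, and the method is not shown to be strongly polynomial.

## References

Abdalla, P., Vershynin, R. and Zou, G. (2026) Feasibility correction in linear programs. arXiv:2609.36192.

Contesse, L., Hiriart-Urruty, J.-B. and Penot, J.-P. (2017) Least squares solutions of linear inequality systems: a pedestrian approach. *RAIRO Operations Research*, **51**(3):567–575.

Dax, A. (1997) An elementary proof of Farkas' lemma. *SIAM Review*, **39**(3):503–507.

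Evtushenko, Y., Szkatuła, K. and Tretyakov, A. (2021) A locally polynomial method for solving a system of linear inequalities. *Control and Cybernetics*, **50**(2):301–314.

Evtushenko, Y. G. and Tretyakov, A. A. (2020) Locally polynomial method for solving systems of linear inequalities (in Russian). *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, **60**(2):216–220.

Han, S.-P. (1980) Least-squares solution of linear inequalities. Technical report, Mathematics Research Center, University of Wisconsin–Madison.

Hoffman, A. J. (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**(4):263–265.

Luo, Z.-Q. and Tseng, P. (1992) Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM Journal on Optimization*, **2**(1):43–54.

Polyak, B. T. (1963) Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, **3**(4):864–878.

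Prusińska, A., Szkatuła, K. and Tretyakov, A. (2021) On the locally polynomial complexity of the projection-gradient method for solving piecewise quadratic optimisation problems. *Entropy*, **23**(4):465.

Robinson, S. M. (1981) Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, **14**:206–214.

Tretyakov, A. (2010) A finite-termination gradient projection method for solving systems of linear inequalities. *Russian Journal of Numerical Analysis and Mathematical Modelling*, **25**(3):279–288.

Tretyakov, A. and Tyrtyshnikov, E. (2013) A finite gradient-projective solver for a quadratic programming problem. *Russian Journal of Numerical Analysis and Mathematical Modelling*, **28**(3):289–300.

Ye, Y. (1992) On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, **57**:325–335.
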